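\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\newcommand{\T}{\top}
\newcommand{\X}{{\bf X}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\C}{{\bf C}}
\newcommand{\I}{{\bf I}}
\newcommand{\E}{{\bf E}}
\newcommand{\G}{{\bf G}}
\newcommand{\W}{{\bf W}}
\newcommand{\M}{{\bf M}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\bP}{\boldsymbol\Psi}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\vt}{\vartheta}
\newcommand{\Fb}{\bar F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[A Darling--Erd\H{o}s theorem for eigenvalue processes]{A Darling--Erd\H{o}s theorem for empirical eigenvalue processes in large panels}
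\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{panel data, change point detection, empirical eigenvalues, weak factors, Tracy--Widom law, Gumbel distribution}

\begin{abstract}
We study the eigenvalues of the covariance matrices computed from the first $k$ observations of a linear panel data model whose dimension $N$ is proportional to the sample size $T$. The idiosyncratic errors are serially independent linear transforms of independent variables with all moments, and their covariance matrix satisfies the usual edge regularity condition. There is a fixed number of common factors, which may be serially dependent and whose loadings are unrestricted. We prove that the largest eigenvalue not accounted for by a factor, standardized and maximized over $\epsilon T\le k\le(1-\epsilon)T$, has a Gumbel limit with explicit norming constants. Every norming sequence can be estimated from the spectrum of the full sample. This yields a test of structural stability whose asymptotic size is exact whether the factors are absent, weak, critical or pervasive. We give conditions for its consistency under breaks in the mean or in the loadings.
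\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with testing the stability of a linear panel data model when the number of cross sectional units $N$ is comparable to the length $T$ of the observation period. A monthly macroeconomic panel with a hundred series observed over twenty years is a typical example. In such a panel some common factors stand out clearly, others are buried in the noise, and some become visible only after enough of the sample has accumulated.

Breaks in the mean of a panel are treated by Bai (2010) and Horv\'ath and Hu\v{s}kov\'a (2012), and breaks in the loadings by Breitung and Eickmeier (2011). Horv\'ath and Rice (2015) proposed to look for both at once by following the largest eigenvalue of the covariance matrix of the first $k$ observations as $k$ grows. They proved that this process is asymptotically a Wiener process when $N=o(T^{1/2})$ and the leading population eigenvalue is separated from the others. They also pointed out that for $N$ proportional to $T$ one meets the Tracy--Widom law instead.

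In the proportional regime, D\"ornemann and Dette (2021) obtained functional limit theorems for linear spectral statistics. D\"ornemann and Paul (2024) did so for eigenvalues generated by spikes that stay above the threshold of Baik et al.\ (2005) throughout the monitoring period. Xie et al.\ (2018) study the run length of a largest eigenvalue detector for Gaussian white noise. For eigenvalues at the edge of the noise spectrum, the Tracy--Widom limit is known at each fixed $k$ (El Karoui (2007), Lee and Schnelli (2016), Knowles and Yin (2017)). A test for a break at an unknown time, however, needs the law of the maximum over $k$.

That law cannot come from weak convergence on the unit interval. For the principal minors of Wigner matrices, Bao et al.\ (2025a) showed that the largest eigenvalue decorrelates after about $k^{2/3}$ steps, so the maximum involves a growing number of nearly independent pieces. The first order size of the extremes is given by the law of fractional logarithm; see Paquette and Zeitouni (2017), Baslingker et al.\ (2024), Bao et al.\ (2025b), and Bao and Xu (2026). These are analogues of the law of the iterated logarithm, and they do not provide critical values. For partial sums that role is played by the theorem of Darling and Erd\H{o}s (1956), which underlies much of change point analysis (cf.\ Cs\"org\H{o} and Horv\'ath (1997)). The closest result of this type is the Gumbel limit of Chen and Pu (2026) for the Airy$_1$ process of random growth, which rests on Fredholm determinant formulas that are not available here. We are not aware of a limit distribution for the maximum of a sequential edge eigenvalue, even for Gaussian white noise.

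We prove such a theorem for serially independent errors with all moments and a general covariance matrix with a regular upper edge, trimming a fixed fraction of the sample at both ends. No condition is placed on the loadings. In particular, a factor may cross the detection threshold in the middle of the sample. We then show that the centering, the scale, and the index of the eigenvalue to be monitored can all be read off the spectrum of the full sample. The resulting test requires neither an estimate of the error covariance matrix nor a consistent estimate of the number of factors.

Section \ref{s-main} gives the model, the assumptions and the limit theorem. Section \ref{s-test} develops the test and its consistency. The proofs are in Section \ref{s-proofs}.

\section{Models, assumptions, and asymptotics under $H_0$}\label{s-main}

The observations $\X_t\in{\mathbb R}^N$ follow
\begin{equation}\label{model}
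\X_t=\boldsymbol\mu+\bd I\{t\ge t^*\}+(\bG+\bP I\{t\ge t^*\})\boldsymbol\eta_t+{\bf e}_t,\qquad 1\le t\le T,
\end{equation}
where $\bG,\bP$ are nonrandom $N\times r$ matrices and $r\ge0$ is fixed. All other parameters may depend on $T$. The null hypothesis is $H_0:\,t^*>T$. Let $\hat\lambda_1(k)\ge\hat\lambda_2(k)\ge\ldots$ be the eigenvalues of
$$
\sum_{t=1}^k(\X_t-\bar\X_k)(\X_t-\bar\X_k)^\T,\qquad \bar\X_k=\frac1k\sum_{t=1}^k\X_t,
$$
with $\hat\lambda_i(k)=0$ for $i>N$.

\begin{assumption}\label{a1}
${\bf e}_t=\bS^{1/2}\Z_t$, where the coordinates $Z_{i,t}$ are independent and the law of $Z_{i,t}$ does not depend on $t$. Also $EZ_{i,t}=0$, $EZ_{i,t}^2=1$, and $E|Z_{i,t}|^p\le C_p$ for every $p$.
\end{assumption}

Let $\sigma_1\ge\ldots\ge\sigma_N$ be the eigenvalues of $\bS$, and put
$$
\psi_k(w)=kw+\sum_{i=1}^N\frac{\sigma_iw}{w-\sigma_i},\qquad w>\sigma_1 .
$$
This convex function is minimized at the solution $w_k$ of $\sum_i\sigma_i^2/(w-\sigma_i)^2=k$. Define
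\begin{equation}\label{norming}
b_k=\psi_k(w_k),\qquad n_k=k+\sum_{i=1}^N\Big(\frac{\sigma_i}{w_k-\sigma_i}\Big)^3,\qquad d_k=w_kn_k^{1/3}.
\end{equation}
Here $b_k$ and $d_k$ are the Tracy--Widom centering and scale. The decreasing sequence $w_k$ is the threshold that a population eigenvalue must exceed to be visible in $k$ observations.

\begin{assumption}\label{a2}
For some $\tau>0$ we have $\tau\le N/T\le1/\tau$, $\tau\le\sigma_N\le\sigma_1\le1/\tau$, and $w_T\ge\sigma_1+\tau$.
\end{assumption}

\begin{assumption}\label{a3}
The factors are independent of the errors, and
$$
\max_{k\le T}\Big\{\Big\|\sum_{t\le k}\boldsymbol\eta_t\Big\|+\Big\|\sum_{t\le k}(\boldsymbol\eta_t\boldsymbol\eta_t^\T-\I)\Big\|\Big\}=O_P(T^{1/2}).
$$
\end{assumption}

The last part of Assumption \ref{a2} is the edge regularity condition of El Karoui (2007). Assumption \ref{a3} holds for the weakly dependent factors of Horv\'ath and Rice (2015). Our errors, unlike theirs, may be cross sectionally correlated, but they must be serially independent and have all moments.

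Let $c_1\ge\ldots\ge c_N$ be the eigenvalues of $\C=\bG\bG^\T+\bS$. Fix $0<\epsilon<1/2$ and a sequence $\rho_T\to0$ with $\rho_T\ge T^{-1/4}$. Put ${\mathcal I}=\{k:\epsilon T\le k\le(1-\epsilon)T\}$ and
$$
r_k=\#\{i:c_i>(1-\rho_T)w_k\},\qquad M_T=\max_{k\in{\mathcal I}}\frac{\hat\lambda_{r_k+1}(k)-b_k}{d_k},\qquad L_T=\sum_{k\in{\mathcal I}}n_k^{-2/3}.
$$
Thus $r_k$ counts the factors that are visible, or nearly so, at time $k$. If $c_1\le(1-\rho_T)w_T$, then $r_k=0$ and $M_T$ is the maximum of the largest eigenvalue process itself. Finally, let
$$
A(L)=\log L+\frac16\log\Big(\frac32\log L\Big)-\log(4\pi^{1/2}).
$$

\begin{theorem}\label{main}
If $H_0$ and Assumptions \ref{a1}--\ref{a3} hold, then for every sequence of loading matrices and every $y\in{\mathbb R}$,
$$
\lim_{T\to\infty}P\Big\{\frac23(M_T)_+^{3/2}-A(L_T)\le y\Big\}=\exp(-e^{-y}).
$$
\end{theorem}

The quantity $L_T$, which is of order $T^{1/3}$, is the length of the sample in units of the correlation time. Hence $M_T$ is close to $((\log T)/2)^{2/3}$, and it fluctuates on the scale $(\log T)^{-1/3}$. If $\bS=\I$, then
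$$
w_k=1+(N/k)^{1/2},\qquad b_k=(k^{1/2}+N^{1/2})^2,\qquad n_k=k\big(1+(k/N)^{1/2}\big).
$$

\begin{rem}
When $c_1\le w_T$, Lemma \ref{l-count} shows that $\hat\lambda_1(k)/k$ follows the strictly decreasing curve $b_k/k$. The difference $\hat\lambda_1(k)/k-\hat\lambda_1(T)/T$, on which the eigenvalue CUSUM is built, therefore does not tend to zero under $H_0$. This is consistent with the spike near the origin in the simulations of Horv\'ath and Rice (2015). The next section supplies the correct centering.
\end{rem}

\section{Changepoint detection}\label{s-test}

\subsection{Estimating the norming sequences}
Write $a_i=\hat\lambda_i(T)$ and $K=\lfloor\log T\rfloor$, and let
$$
H_p(z)=\sum_{i=K+1}^T(z-a_i)^{-p},\qquad z>a_{K+1},\quad p=1,2,3 .
$$
For $k\in{\mathcal I}$ let $\hat z_k$ solve $H_1^2(z)=(T-k)H_2(z)$. With probability tending to one, all these solutions exist and are unique. Evaluating $H_p$ at $\hat z_k$, we put
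$$
\hat b_k=\hat z_k-\frac{T-k}{H_1},\qquad \hat n_k=(T-k)\Big(\frac{H_1H_3}{H_2^2}-1\Big),\qquad \hat d_k=\frac{\hat n_k^{1/3}}{H_1},
$$
and $\hat r_k=\#\{i:a_i>(1-\rho_T)\hat z_k\}$. The idea is that under $H_0$ the first $k$ time points behave like a random $k$--dimensional subspace of ${\mathbb R}^T$. Accordingly, $\hat b_k$ is the edge of a free compression (cf.\ Nica and Speicher (1996)) of the observed spectrum. Let
$$
{\mathcal G}_T=\frac23\Big(\max_{k\in{\mathcal I}}\frac{\hat\lambda_{\hat r_k+1}(k)-\hat b_k}{\hat d_k}\Big)_+^{3/2}-A\Big(\sum_{k\in{\mathcal I}}\hat n_k^{-2/3}\Big).
$$
The same idea predicts the paths of the visible factors. With $\hat\phi_k(z)=z-(T-k)/H_1(z)$, set
$$
{\mathcal D}_T=\max_{k\in{\mathcal I}}\max_{i\le K}\Big|\log\frac{\hat\lambda_i(k)}{\hat\phi_k(a_i\vee\hat z_k)}\Big| .
$$
For a pervasive factor $\hat\phi_k(a_1)\sim(k/T)a_1$, which is the classical CUSUM centering.

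\begin{theorem}\label{feasible}
Under the conditions of Theorem \ref{main}, $P\{{\mathcal G}_T\le y\}\to\exp(-e^{-y})$ for all $y$, and ${\mathcal D}_T=o_P(\rho_T)$. Consequently, the test that rejects $H_0$ when
\begin{equation}\label{test}
{\mathcal G}_T>-\log(-\log(1-\alpha))\qquad\mbox{or}\qquad{\mathcal D}_T>\rho_T
\end{equation}
has asymptotic size $\alpha$.
\end{theorem}

We do not give a rate of convergence. Extreme value approximations are often slow, and the finite sample behavior of \eqref{test} is not studied here.

\subsection{Consistency under alternatives}
Suppose that $t^*=\lfloor T\theta\rfloor$ with $\epsilon<\theta<1-\epsilon$, and write $w_*=w_{t^*-1}$. Let $\bar c_1\ge\bar c_2\ge\ldots$ be the eigenvalues of the pooled covariance matrix
$$
\bar\C=\theta\bG\bG^\T+(1-\theta)(\bG+\bP)(\bG+\bP)^\T+\theta(1-\theta)\bd\bd^\T+\bS .
$$

\begin{theorem}\label{power}
Let \eqref{model} hold with this $t^*$, and let Assumptions \ref{a1}--\ref{a3} hold. The test \eqref{test} rejects with probability tending to one if, for some fixed $i$ and $\beta>0$ and all large $T$, either
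\begin{enumerate}
\item[(a)] $|\log(c_i\vee w_*)-\log(\bar c_i\vee w_*)|\ge\beta$, or
\item[(b)] $c_i\ge w_*+T^{-1/3+\beta}$ and $\bar c_i\le w_*-\beta$.
\end{enumerate}
\end{theorem}

For an example of (a), let $r=1$, $\bS=\I$, $\bd={\bf 0}$ and $\|\bG\|\to\infty$, and let $\bP$ be bounded and orthogonal to $\bG$. Then $c_2=1$ and $\bar c_2=1+\theta(1-\theta)\|\bP\|^2+o(1)$. The break is detected once $\theta(1-\theta)\|\bP\|^2$ exceeds $(N/(\theta T))^{1/2}$ by a fixed margin, whereas the sufficient condition of Horv\'ath and Rice (2015) asks for $\|\bP\|$ of the order of $\|\bG\|$. Case (b) covers a factor that is invisible in the full sample, and that exceeds the threshold before the break by little more than the critical width $T^{-1/3}$.

\section{Technical results}\label{s-proofs}

The proof of Theorem \ref{main} has four steps. We compute the exact rate of high exceedances for the minors of the Gaussian orthogonal ensemble (GOE). We couple Gaussian noise, block by block, with independent GOE minor processes. We then remove the Gaussian assumption, and finally we add the factors and the sample mean.

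\subsection{Preliminary estimates}
The letters $c,C$ denote positive constants that may change from line to line. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(T^{-D})$ for every $D$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le T^\delta V$ w.o.p.\ for every $\delta>0$. We fix a small $0<\kappa\le1/100$. It is restricted only in the proof of Lemma \ref{l-block}, and may be decreased at will. Put $\varpi=T^{-1/3+4\kappa}$, so that $\varpi=o(\rho_T)$.

For $\epsilon T/2\le k\le T$, Assumption \ref{a2} gives $w_k\asymp w_k-\sigma_1\asymp1$ and $b_k\asymp n_k\asymp T$. Treating $k$ as a real variable, we have
\begin{equation}\label{derivs}
\psi_k''(w_k)=\frac{2n_k}{w_k},\qquad\partial_kb_k=w_k,\qquad\partial_kw_k=-\frac{w_k}{2n_k},\qquad\partial_kn_k=O(1).
\end{equation}
Also $0\le w\psi_k'(w)/\psi_k(w)\le1$ on $[w_k,\infty)$, and this ratio is bounded away from zero on $[w_k+c,\infty)$. Let $w_k(\lambda)$ be the inverse of $\psi_k$ on $[w_k,\infty)$, continued analytically to $\Re\lambda>b_k$. For real $\lambda\le b_k$ we put $w_k(\lambda)=w_k$.

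Let $\E_k=({\bf e}_1,\ldots,{\bf e}_k)$, let $\nu_1(k)\ge\ldots\ge\nu_k(k)$ be the eigenvalues of $\E_k^\T\E_k$, and put $\chi_k=(\nu_1(k)-b_k)/d_k$. Define
$$
\W_k=T^{-1/2}\begin{pmatrix}{\bf 0}&\E_k\\ \E_k^\T&{\bf 0}\end{pmatrix},\qquad\G_k(\zeta)=(\zeta-\W_k)^{-1},
$$
and, for $\zeta>0$ and $w=w_k(T\zeta^2)$, the positive definite matrix
$$
\bPi_k(\zeta)={\rm diag}\Big(\frac w\zeta(w-\bS)^{-1},\;\frac{T\zeta}{kw}\I\Big).
$$

Let $\M_k$ be the nested $k\times k$ minors of a GOE matrix with off-diagonal variance one. Denote their eigenvalues by $\mu_1(k)>\ldots>\mu_k(k)$, and put $\omega_k=k^{1/6}(\mu_1(k)-2k^{1/2})$. Let $\gamma_i=(3\pi i/2)^{2/3}$. The first lemma records known local laws in our notation.

\begin{lemma}\label{l-local}
Under Assumptions \ref{a1} and \ref{a2}, the following hold uniformly in $\epsilon T/2\le k\le T$, with $x_i=(\nu_i(k)-b_k)/d_k$.
\begin{enumerate}
\item[(i)] $x_i+\gamma_i\prec i^{-1/3}$ for $i\le T^{1/5}$, and w.o.p.\ $x_i\le-ci^{2/3}$ for $i>T^{1/5}$.
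\item[(ii)] $\sum_i(z-x_i)^{-1}=n_k^{1/3}-z^{1/2}+O_\prec(1/\Im z)$ if $|\Re z|\le1\le\Im z\le T^{1/10}$.
\item[(iii)] $\sum_i(\lambda-\nu_i(T))^{-1}=(1+O_\prec(1/T))/w_T(\lambda)$ uniformly on $\Re\lambda\ge b_T+cT$.
\item[(iv)] For nonrandom unit vectors $\bv,\bv'$,
$$
\bv^\T(\G_k(\zeta)-\bPi_k(\Re\zeta))\bv'\prec T^{-1/3+3\kappa}/|\zeta|,
$$
simultaneously for all $\zeta$ with $|\Im\zeta|\le T^{-2/3}$ and $\Re\zeta\ge(b_k/T)^{1/2}-T^{-2/3+\kappa}$ whose distance from the spectrum of $\W_k$ is at least $T^{-2/3-\kappa}$.
\end{enumerate}
For $k\asymp T$, parts (i) and (ii) also hold for $x_i=k^{1/6}(\mu_i(k)-2k^{1/2})$, with $k$ in place of $n_k$.
\end{lemma}

\begin{proof}
The function $\psi_k/k$ is analytic in a fixed disc about $w_k$, where it has a nondegenerate minimum. By \eqref{derivs}, the relevant solution of $\psi_k(w)=b_k+d_kz$ satisfies
$$
d_k/w=n_k^{1/3}-z^{1/2}+O(|z|T^{-1/3}).
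$$
So the rightmost edge is regular, and the classical location of $x_i$ is $-\gamma_i+O(i^{-1/3}+iT^{-1/3})$. Parts (i) and (ii) are now the rigidity estimate and the averaged local law in Theorem 3.14 of Knowles and Yin (2017). For the GOE they are due to Erd\H{o}s et al.\ (2012). Part (iii) follows from the averaged law outside the spectrum (Knowles and Yin (2017), Section 3) and Cauchy's formula. Here and below, large arguments are covered by the maximum principle.

At $\zeta'=\Re\zeta+{\rm i}T^{-2/3+\kappa}$, their anisotropic local law gives (iv) with the error $T^{-1/3+\kappa/2}$, since the deterministic approximation is H\"older continuous of order $1/2$. As $\bPi_k$ is real,
$$
\|\G_k(\zeta')\bv\|^2=|\Im\bv^\T\G_k(\zeta')\bv|/\Im\zeta'\prec T^{-1/3+\kappa/2}/\Im\zeta'.
$$
To pass to $\zeta$, use
$$
\G_k(\zeta)-\G_k(\zeta')=(\zeta'-\zeta)\G_k(\zeta')\big[\G_k(\zeta)(\zeta'-\W_k)\big]\G_k(\zeta'),
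$$
where the bracket has norm $O(T^{2\kappa})$.
\end{proof}

For $x,\xi\in{\mathbb R}^k$, let $\Phi(x,\xi)$ be the ordered spectrum of ${\rm diag}(x)$ compressed to $\xi^\perp$. By the min-max principle, $\Phi$ is increasing in $x$, and it commutes with increasing affine maps. If $x$ is ordered, $x_i>x_{i+1}$ and no $\xi_l$ vanishes, then the $i$th coordinate of $\Phi(x,\xi)$ is the unique zero in $(x_{i+1},x_i)$ of the decreasing function
\begin{equation}\label{secular}
z\mapsto\sum_l\frac{\xi_l^2}{z-x_l}.
\end{equation}
The GOE is orthogonally invariant, and so is $\E_T^\T\E_T$ for Gaussian errors. Rotating the first $k$ coordinates leaves the spectra at the levels $\ge k$ unchanged. Hence in both cases the spectra form a Markov chain as $k$ decreases, with transition $x\mapsto\Phi(x,\xi)$, where $\xi$ is a fresh standard normal vector. This transition does not involve $\bS$.

\subsection{Proof of Theorem \ref{main} for Gaussian noise}
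Let
$$
\Fb(x)=(4\pi^{1/2})^{-1}x^{-3/4}\exp(-2x^{3/2}/3).
$$

\begin{lemma}\label{l-goe}
Write $y_i=k^{1/6}(\mu_i(k)-2k^{1/2})$.
\begin{enumerate}
\item[(a)] Given $\mu_1(k)$, the vector $(\mu_2(k),\ldots,\mu_k(k))$ is stochastically smaller than the spectrum of $\M_{k-1}$. Consequently $P\{y_j>x\}\le P\{\omega_k>x\}^j$.
\item[(b)] $P\{\omega_k>x\}\sim\Fb(x)$ if $x\to\infty$ and $x=O((\log k)^{2/3})$.
\item[(c)] Suppose that $x\to\infty$ and $x\Fb(x)\asymp k^{-1/3}$. Put
$$
\vt=x^{1/2},\qquad h_k=k^{1/3}-\vt,\qquad\varphi(y)=\frac1{x-1-\min(y,x/2)},
$$
and $Y=\sum_i\xi_i^2\varphi(y_i)$, where $\xi$ is an independent standard normal vector. Then $E(Y-h_k)_+\le C$. Moreover, there is an absolute constant $c_0>0$ such that for each $0<\delta<1$ and all large $k$,
$$
P\{\omega_k>x/2\ \mbox{ or }\ Y>h_k+\delta\vt\}\le k^{-c_0\delta^2}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ordered eigenvalues have density proportional to $\prod_{i<j}(\mu_i-\mu_j)_+\prod_ie^{-\mu_i^2/4}$. This density is log-supermodular, so the FKG inequality applies (Karlin and Rinott (1980)). Given $\mu_1(k)=\lambda$, the law of the other eigenvalues is that of the spectrum of $\M_{k-1}$, reweighted by the decreasing function $\prod_i(\lambda-\mu_i)_+$. This proves the domination. The consequence follows by induction and interlacing.

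(b) Let ${\mathcal N}$ be the number of eigenvalues above $\lambda=2k^{1/2}+xk^{-1/6}$. We have $I\{{\mathcal N}\mbox{ odd}\}=\sum_j(-1)^{j-1}I\{\mu_j>\lambda\}$, and $(-1)^{j-1}$ is the sign of $\prod_{i\ne j}(\mu_j-\mu_i)$. Also $E\det(v-\M_{k-1})={\rm He}_{k-1}(v)$, the monic Hermite polynomial. Inserting the normalizing constants of the GOE density, we get
$$
P\{{\mathcal N}\mbox{ odd}\}=\frac1{2^{(k+1)/2}\Gamma(k/2)}\int_\lambda^\infty e^{-v^2/4}{\rm He}_{k-1}(v)\,dv .
$$
For $v=2k^{1/2}+yk^{-1/6}$ we have, uniformly in $0\le y\le k^{1/10}$,
$$
e^{-v^2/4}{\rm He}_{k-1}(v)\sim(2\pi)^{1/4}\Gamma(k)^{1/2}k^{-1/12}{\rm Ai}(y)
$$
(cf.\ Olver (1974), Chapter 11). By the identity above, the range $y>k^{1/10}$ contributes at most $P\{\omega_k>k^{1/10}\}$, which is smaller than any power of $k$. The duplication formula now gives
$$
P\{{\mathcal N}\mbox{ odd}\}\sim\frac12\int_x^\infty{\rm Ai}(y)\,dy\sim\Fb(x).
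$$
Finally, $P\{{\mathcal N}\ge2\}\le P\{{\mathcal N}\ge1\}^2$ by (a), and $P\{{\mathcal N}\ge1\}\to0$ because $\omega_k$ is tight.

(c) We use two facts about the Gaussian unitary ensemble (GUE) of size $k$ with weight $e^{-\mu^2/2}$. Its spectrum has the law of the even-numbered points in the union of independent GOE spectra of sizes $k$ and $k+1$ (Forrester and Rains (2001)). Its expected counting function differs from $k$ times the semicircle distribution function by $O(1)$ uniformly (G\"otze and Tikhomirov (2005)).

Let $\varrho$ be $k$ times the semicircle law in the variable $y$, and let $0\le g\le1$ be increasing. By interlacing, the first fact, the determinantal structure of the GUE, and the second fact,
$$
\big(Ee^{\sum g(y_i)}\big)^2\le e^{\|g\|_\infty}E_{\rm GUE}\,e^{2\sum g(y_i)}\le\exp\Big(C\|g\|_\infty+\int(e^{2g}-1)\,d\varrho\Big).
$$
For $1\le\beta\le x/20$ we have $E\exp(\beta\xi_1^2\varphi(y))\le e^{g(y)}$ with $g=\beta\varphi+2\beta^2\varphi^2$. The Stieltjes transform of the semicircle law gives $\int\varphi\,d\varrho=h_k+o(1)$ and $\int\varphi^2d\varrho\le C/\vt$. Therefore
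$$
\log Ee^{\beta(Y-h_k)}\le\beta+C\beta^2/\vt .
$$
The first claim follows with $\beta=1$. The second follows with $\beta=c\delta x$ and from (b), since $x^{3/2}\sim(\log k)/2$.
\end{proof}

The next lemma is an analogue of the theorem of Pickands (1969). It identifies the constant in Theorem \ref{main}.

\begin{lemma}\label{l-block}
If $x\to\infty$, $x\Fb(x)\asymp n^{-1/3}$ and $n^{2/3}\le m\le Cn^{2/3+\kappa}$, then
$$
P\Big\{\max_{n-m<k\le n}\omega_k>x\Big\}\sim mn^{-2/3}x\Fb(x).
$$
\end{lemma}

\begin{proof}
Put $s=n^{-1/3}$ and $u_k=\vt(\omega_k-x)$, so that the right hand side is $m\vt^2s^2\Fb(x)$. By Lemma \ref{l-goe}(b), for each $u$ and uniformly in $k$,
\begin{equation}\label{expo}
P\{u_k>u\}\sim e^{-u}\Fb(x),\qquad\mbox{and}\qquad\Fb(x)=o(\vt s).
\end{equation}

{\it Upper bound.} Fix $B>1$. Choose a smooth nondecreasing $f$ that vanishes on $(-\infty,-B]$, is constant on $[1,\infty)$, and has $f(0)=1$. We also require that $e^{-u}f'(u)$ be nondecreasing on $(-\infty,0]$ and constant on $[1-B,0]$. Then $f''\ge f'$ on $(-\infty,0]$, and $f'(0)\le(1-e^{1-B})^{-1}$.

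Let $J_k$ be the conditional expectation of $f(u_{k-1})-f(u_k)$ given the spectrum at level $k$. Stopping the chain at the first exceedance, we get
\begin{equation}\label{stop}
P\{\max_ku_k>0\}\le Ef(u_n)+\sum_kE[(J_k)_+;u_k\le0].
\end{equation}
The first term is $O(\Fb(x))$, which is negligible because $m\vt^2s^2\to\infty$.

With $y_i$ as in Lemma \ref{l-goe}, let $y_1-\Delta$ be the largest coordinate of $\Phi(y,\xi)$. Then
\begin{equation}\label{step}
\frac{\xi_1^2}\Delta=\sum_{i\ge2}\frac{\xi_i^2}{y_1-\Delta-y_i},\qquad f(u_{k-1})\le f\big(u_k+\vt(k^{-1/3}-\Delta)\big)+O(\vt s^4).
\end{equation}
Since $\Delta\ge0$, we always have $J_k\le C\vt s$, and $J_k=0$ if $u_k<-B-1$. The event $\{y_2>x-(B+3)/\vt\}$ has probability $O(\Fb(x)^2)$ by Lemma \ref{l-goe}(a). By \eqref{expo}, it contributes $o(\vt^2s^2\Fb(x))$ to the $k$th term of \eqref{stop}.

Suppose that this event does not occur and that $-B-1\le u_k\le0$. If $\Delta<1/\vt$, the sum in \eqref{step} is at most
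$$
Y'=\sum_{i\ge2}\xi_i^2\big(\varphi(y_i)+\vt I\{y_i>x/2\}\big).
$$
Hence in all cases
$$
\Delta\ge\min\Big(\frac1\vt,\frac{\xi_1^2}{Y'}\Big)\ge\frac{\xi_1^2}{h_k}-\frac{\xi_1^2(Y'-h_k)_+}{h_k^2}-\Big(\frac{\xi_1^2}{h_k}-\frac1\vt\Big)_+ .
$$
The last term has exponentially small mean. Lemma \ref{l-goe} and interlacing give $E[(Y'-h_k)_+\,|\,\omega_k]\le C$. So the middle term contributes $O(\vt s^2\Fb(x))$ to the $k$th term of \eqref{stop}, which is again negligible.

The variable $\vt(k^{-1/3}-\xi_1^2/h_k)$ has mean $-\vt^2s^2(1+o(1))$, second moment $2\vt^2s^2(1+o(1))$, and third absolute moment $O(\vt^3s^3)$. By Taylor's formula and \eqref{expo},
$$
E[(J_k)_+;u_k\le0]\le\vt^2s^2\Fb(x)\Big(\int_{-\infty}^0(f''-f')(u)e^{-u}du+o(1)\Big).
$$
The integral equals $f'(0)$. Letting $B\to\infty$ proves the upper bound.

{\it Lower bound.} Fix $a>0$, and take a grid of levels with spacing $j_0=\lfloor a/(\vt s)^2\rfloor$. For a grid point $k$, let $p_k$ be the conditional probability, given $u_k>0$, that $u_l\le0$ at all grid points $n-m<l<k$. Decomposing according to the lowest grid point with an exceedance, we have
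\begin{equation}\label{last}
P\{\max_ku_k>0\}\ge\sum_{k\ {\rm in\ the\ grid}}P\{u_k>0\}\,p_k .
\end{equation}

Condition on $\mu_1(k)=\lambda$. The eigenvectors are Haar distributed and independent of the spectrum. By Lemma \ref{l-goe}(a), we can only decrease $p_k$ if we replace $\M_k$ with
$$
\lambda\bv\bv^\T+(\I-\bv\bv^\T)\tilde\M(\I-\bv\bv^\T).
$$
Here $\tilde\M$ is an independent GOE matrix, and $\bv={\bf g}/\|{\bf g}\|$ for an independent standard normal ${\bf g}\in{\mathbb R}^k$.

Let $l=k-j$, $\lambda_l=2l^{1/2}+xl^{-1/6}$, $V_j=\sum_{i>l}g_i^2$ and $V_j'=\sum_{i\le l}g_i^2$. An exceedance at level $l$ means that some ${\bf a}\in{\mathbb R}^l\subset{\mathbb R}^k$ satisfies
$$
(\lambda-\lambda_l)({\bf a}^\T\bv)^2>{\bf b}^\T(\lambda_l-\tilde\M){\bf b},\qquad\mbox{where }{\bf b}={\bf a}-({\bf a}^\T\bv)\bv .
$$
Write $\bv=\bv_1\cos t+\bv_2\sin t$ with unit vectors $\bv_1\in{\mathbb R}^l$ and $\bv_2\perp{\mathbb R}^l$, and put ${\bf f}=\bv_1\sin t-\bv_2\cos t$. Then ${\bf b}$ ranges over the span of ${\bf f}$ and ${\mathbb R}^l\cap\bv_1^\perp$, and $({\bf a}^\T\bv)^2=(V_j'/V_j)({\bf b}^\T{\bf f})^2$. The compression $\M'$ of $\tilde\M$ to this span is a GOE matrix of size $l$. Thus, unless $\M'$ has an eigenvalue $\ge\lambda_l$, an exceedance implies
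$$
V_j<(\lambda-\lambda_l)\,V_j'\,{\bf f}^\T(\lambda_l-\M')^{-1}{\bf f}.
$$

In the eigenbasis of $\M'$, the vector ${\bf f}$ has the form $\xi/\|\xi\|$, and w.o.p.\ $V_j'/\|\xi\|^2=1+O(n^{-2/5})$. Also $(\lambda-\lambda_l)l^{1/2}\le j+u_k/(\vt s)$. We apply Lemma \ref{l-goe}(c) to $\M'$. Outside an event of probability $O(n^{-c_0\delta^2})$, an exceedance at level $l$ implies
\begin{equation}\label{walk}
u_k+\vt s(j-V_j)>(1-2\delta)\vt^2s^2j .
\end{equation}

Take $j=ij_0$ and fix a large $i_0$. For $i>i_0$ use $\delta=1/4$. There are $O(n^\kappa x)$ exceptional events, and their total probability tends to zero if $\kappa<c_0/16$, which we assume. Since $P\{j-V_j>z\}\le e^{-z^2/(4j)}$ for $z>0$, the conditional probability that \eqref{walk} holds for some $i>i_0$ is at most
$$
P\{u_k>i_0a/5\,|\,u_k>0\}+\sum_{i>i_0}e^{-ia/65}.
$$
This is small when $i_0$ is large.

For $i\le i_0$ take $\delta$ arbitrarily small. Given $u_k>0$, the variable $u_k$ converges in law to a standard exponential $U$. The variables $\vt s(j-V_j)$ converge jointly to $2^{1/2}W(ia)$, where $W$ is a Wiener process independent of $U$. With $S=\sup_{i\ge1}(2^{1/2}W(ia)-ia)$ we conclude that
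$$
\liminf_{n\to\infty}\min_kp_k\ge P\{U+S\le0\}=E(1-e^S)_+ .
$$
Now $S$ is distributed as the first step of the walk plus an independent copy of $S_+$. Hence for $0<\beta<1$,
$$
E(1-e^S)_+\ge E(e^{\beta S_+}-e^{\beta S})=(1-e^{-a\beta(1-\beta)})Ee^{\beta S_+}.
$$
As $a\to0$, $S_+$ tends to $\sup_{t\ge0}(2^{1/2}W(t)-t)$, which is standard exponential. So $\liminf_{a\to0}a^{-1}E(1-e^S)_+\ge\beta$. The grid has $(1+o(1))m\vt^2s^2/a$ points. The lower bound follows from \eqref{last} on letting $a\to0$ and then $\beta\to1$.
\end{proof}

We now compare Gaussian noise with the GOE by driving both chains with the same vectors $\xi$. Couplings through common noise go back to Bourgade et al.\ (2016). A contraction argument for secular equations is used by Bao and Xu (2026) to couple two copies of one Gaussian corner process. Here the two chains have different sizes and different spectra away from the edge, and the choice of $n_k$ in \eqref{norming} is what makes them match. Put
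$$
q=\lfloor T^{\kappa/7}\rfloor,\qquad m_0=\lceil q^6T^{2/3}\rceil,\qquad m=\lfloor T^{2/3+\kappa}\rfloor,
$$
so that $m_0=o(m)$.

\begin{lemma}\label{l-couple}
Let the errors be Gaussian, let $\epsilon T\le k\le T$, and put $n=\lfloor n_k\rfloor$. Start the noise chain at level $k$ and an independent GOE chain at level $n$. At each step, use initial segments of one standard normal sequence for both chains. Then, with probability at least $1-T^{-2/5}$ for large $T$,
$$
\max_{m_0\le j\le m}|\chi_{k-j}-\omega_{n-j}|\le2q^{-1/4}.
$$
\end{lemma}

\begin{proof}
After $j\le m$ steps, put
$$
x_i=\frac{\nu_i(k-j)-b_k}{d_k}+2n^{1/6}\big(n^{1/2}-(n-j)^{1/2}\big),\qquad y_i=n^{1/6}\big(\mu_i(n-j)-2(n-j)^{1/2}\big).
$$
Both vectors evolve by $\Phi$ followed by the same nonrandom shift. Let $\ell_j=n^{-1/6}(n-j)^{1/2}$. Taylor's formula and \eqref{derivs} give
\begin{equation}\label{match}
\begin{gathered}
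\frac{b_k-b_{k-j}}{d_k}=2n^{1/6}\big(n^{1/2}-(n-j)^{1/2}\big)+O(T^{-1/4}),\\
\frac{d_k}{w_{k-j}}=\ell_j+O(T^{-1/4}),\qquad\frac{d_{k-j}}{d_k}=1+O(T^{-1/3+\kappa}).
\end{gathered}
\end{equation}
Indeed, both sides of the first relation equal $jn^{-1/3}+j^2n^{-4/3}/4+O(T^{-1/3+3\kappa})$. Hence $x$ and $y$ both satisfy Lemma \ref{l-local}(i). At $z_0={\rm i}q^{2/3}$, part (ii) gives
\begin{equation}\label{z0}
\sum_i\frac1{z_0-x_i}=\ell_j-z_0^{1/2}+O_\prec(q^{-2/3}),
\end{equation}
and the same holds for $y$.

{\it Step 1: the distant eigenvalues.} Let
$$
R_x(z)=\sum_{i>2q}\frac{\xi_i^2}{z-x_i},\qquad\Omega=\{z:\Re z\ge-\gamma_{3q/2},\ |z|\le10q^{2/3}\},
$$
and define $R_y$ in the same way. For $z\in\Omega$ and $i>2q$, w.o.p.\ both $|z-x_i|$ and $|z-y_i|$ are at least $ci^{2/3}$. Also $x_i-y_i\prec i^{-1/3}$ for $i\le T^{1/5}$. It follows that $R_x'-R_y'\prec q^{-4/3}+T^{-1/15}$ on $\Omega$.

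The terms with $i\le2q$ in the two sums \eqref{z0} differ by $O_\prec(q^{-2/3})$ in total. So the mean of $R_x(z_0)-R_y(z_0)$ with respect to $\xi$ is $O_\prec(q^{-2/3})$. Its fluctuation is a weighted sum of the variables $\xi_i^2-1$, and is $O_\prec(q^{-7/6}+T^{-1/30})$. Therefore $R_x-R_y\prec q^{-2/3}$ throughout $\Omega$.

For real $z\in\Omega$, the terms with $2q<i\le3q$ show that w.o.p.\ $R_y'(z)\le-cq^{-1/3}$. Thus w.o.p., for all $z\in[y_{q+1},y_1]$ and $q^{-1/4}\le\Delta\le q^{1/4}$,
\begin{equation}\label{restoring}
R_x(z+\Delta)\le R_y(z)-1/q,\qquad R_x(z-\Delta)\ge R_y(z)+1/q .
\end{equation}

{\it Step 2: one transition.} Suppose that $\max_{i\le2q}|x_i-y_i|\le\Delta$, with $\Delta$ as in \eqref{restoring}. Let $x'=\Phi(x,\xi)$ and $y'=\Phi(y,\xi)$, and let $f$ be the function \eqref{secular} for $y$. Raising $x_l$ to $y_l+\Delta$ for all $l\le2q$ can only increase $x'$. Hence for $i\le q$ we have $x_i'\le z+\Delta$, where $z\in(y_{i+1},y_i)$ solves
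$$
\sum_{l\le2q}\frac{\xi_l^2}{z-y_l}+R_x(z+\Delta)=0 .
$$
By \eqref{restoring}, $f(z)\ge1/q$. Since $f$ decreases and $f(y_i')=0$, we get $z<y_i'$.

Call the step good if $\xi_l^2\ge q^{-3}$ for $l\le2q$ and $y_l-y_{l+1}\ge T^{-1/4}$ for $l\le q+1$. In a good step, consider a point of $(y_{i+1},y_i)$ at which $|f|\le1$. All poles except the nearest one are at distance at least $T^{-1/4}/2$. Together they contribute $O_\prec(T^{1/3})$ to $f$ and $O_\prec(qT^{1/2})$ to $f'$. The nearest pole therefore contributes $O_\prec(T^{1/3})$ to $f$, and so $O_\prec(q^3T^{2/3})$ to $f'$. Hence w.o.p.\ $|f'|\le q^4T^{2/3}$ wherever $|f|\le1$, and $z\le y_i'-q^{-5}T^{-2/3}$.

The lower bound on $x_i'$ is symmetric. For $q<i\le2q$, rigidity at the next level gives $|x_i'-y_i'|\le q^{-1/4}$ w.o.p. Altogether, w.o.p.,
\begin{equation}\label{contract}
\max_{i\le2q}|x_i'-y_i'|\le\max\big(q^{-1/4},\ \Delta-q^{-5}T^{-2/3}I\{\mbox{the step is good}\}\big).
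\end{equation}

{\it Step 3: most steps are good.} The condition on $\xi$ fails with probability $O(q^{-1/2})$, independently across steps. So w.o.p.\ it fails in at most $m_0/4$ of the first $m_0$ steps.

For the gaps, \eqref{z0} and rigidity show that w.o.p.
\begin{equation}\label{regular}
[y_{q+2},y_1+1]\subset\Omega\quad\mbox{and}\quad\sum_{i>2q}\frac1{z-y_i}\ge\ell_j-Cq^{1/3}\ \mbox{ for real }z\in\Omega .
\end{equation}
Fix $l\le q+1$. Condition on $y_i$ for $i>l$, and on $y_i-y_l$ for $i<l$. The gap $g=y_l-y_{l+1}$ then has density proportional to $ge^{V(g)}$ on $(0,\infty)$, where
$$
V'(g)\ge\sum_{p\le l}\Big(\sum_{i>2q}\frac1{y_p-y_i}-\ell_j-\frac{y_p}{2n^{1/3}}\Big).
$$
If \eqref{regular} holds for some $g\le T^{-1/4}$, then $V'\ge-q^2$ on $(0,1)$. Comparing the masses of $(0,T^{-1/4})$ and $(T^{-1/4},q^{-2})$, we obtain $P\{g\le T^{-1/4}\}\le Cq^4T^{-1/2}$. By Markov's inequality, the gap condition fails in more than $m_0/4$ of the first $m_0$ steps with probability $O(q^5T^{-1/2})=o(T^{-2/5})$.

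At $j=0$ we may take $\Delta=q^{1/4}$. By \eqref{contract}, $m_0/2$ good steps reduce $\Delta$ to $q^{-1/4}$, and it stays there. By \eqref{match}, $x_1-\chi_{k-j}$ and $y_1-\omega_{n-j}$ are both $O_\prec(T^{-1/4})$. This completes the proof.
\end{proof}

From now on, ${\mathcal J}\subset{\mathcal I}$ is a nonrandom union of at most $r+1$ intervals with $|{\mathcal I}\setminus{\mathcal J}|=o(T)$. For fixed $y$, let $x_T$ be any sequence with $2x_T^{3/2}/3=A(L_T)+y+o(1)$. The definition of $A$ gives
\begin{equation}\label{level}
L_Tx_T\Fb(x_T)\to e^{-y}.
\end{equation}
Changing $x_T$ by $O(T^{-c})$ produces another such sequence.

\begin{lemma}\label{l-gauss}
For Gaussian errors, $P\{\max_{k\in{\mathcal J}}\chi_k\le x_T\}\to\exp(-e^{-y})$.
\end{lemma}

\begin{proof}
Divide ${\mathcal J}$ into blocks of length $m$ and at most $r+1$ shorter pieces. The core of a block is what remains after its $m_0$ highest levels are removed. Apply Lemma \ref{l-couple} at the top of each block, with independent initial GOE spectra. The GOE chains use disjoint sets of vectors $\xi$, so they are independent. All the couplings succeed with probability $1-O(T^{1/3-2/5})$.

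Consider the GOE chain attached to the block with top level $k$. By Lemma \ref{l-block}, it exceeds $x_T\pm2q^{-1/4}$ on the core with probability
$$
(1+o(1))\,mn_k^{-2/3}x_T\Fb(x_T).
$$
These probabilities tend to zero uniformly, and by \eqref{level} their sum tends to $e^{-y}$. So the claim holds with ${\mathcal J}$ replaced by the union of the cores.

The rest of ${\mathcal J}$ is covered by $O(T/m+m/m_0)$ intervals of length $m_0$. For each of them, start a new coupling $m_0$ levels above it. Lemmas \ref{l-block} and \ref{l-couple} bound its exceedance probability by $O(m_0/T+T^{-2/5})=O(m_0/T)$. The total is $O(m_0/m+m/T)=o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{main} in general}
The next lemma is a Green function comparison in the manner of Erd\H{o}s et al.\ (2012) and Lee and Schnelli (2016). Using a high power of a smoothed eigenvalue count allows us to treat all $k$ at once.

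\begin{lemma}\label{l-univ}
The conclusion of Lemma \ref{l-gauss} holds under Assumptions \ref{a1} and \ref{a2}.
\end{lemma}

\begin{proof}
Put $\zeta_k(x)=((b_k+xd_k)/T)^{1/2}+{\rm i}T^{-2/3-\kappa}$ and
$$
Q_k=\frac1\pi\Im\,{\rm tr}\big[\log(\zeta_k(x_T)-\W_k)-\log(\zeta_k(T^{\kappa/4})-\W_k)\big].
$$
Each eigenvalue of $\W_k$ contributes the integral of a Poisson kernel between the real parts of these two points. If $x_T\le\chi_k\le T^{\kappa/8}$, then $Q_k\ge1/3$. If $\chi_k\le x_T-T^{-\kappa/4}$, then each eigenvalue contributes $O(T^{-3\kappa/4})$. In that case Lemma \ref{l-local}(i) shows that the $i$th contributes $O(T^{-3\kappa/4}i^{-4/3})$ for $i>T^{\kappa/8}$, so w.o.p.\ $Q_k\le T^{-\kappa/2}$.

Fix an integer $p\ge4/\kappa$ and a smooth nonincreasing $f$ with $f=1$ on $[0,1/2]$ and $f=0$ on $[1,\infty)$. Let $F=f(\sum_{k\in{\mathcal J}}(3Q_k)^p)$. Then w.o.p.
$$
I\Big\{\max_{\mathcal J}\chi_k\le x_T-T^{-\kappa/4}\Big\}\le F\le I\Big\{\max_{\mathcal J}\chi_k\le x_T\Big\}.
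$$
It therefore suffices to show that $EF$ changes by $o(1)$ when the array $\Z=(Z_{i,t})$ is replaced with an independent standard normal array $\Z'$.

Where the derivatives of $f$ do not vanish, H\"older's inequality gives $\sum_k(3Q_k)^{p-j}\le T^{j/p}$. Hence
\begin{equation}\label{l1}
\sum_{k_1,\ldots,k_j}\Big|\frac{\partial^jF}{\partial Q_{k_1}\cdots\partial Q_{k_j}}\Big|\le CT^\kappa,\qquad1\le j\le4 .
\end{equation}
The array $\Z^u=u^{1/2}\Z+(1-u)^{1/2}\Z'$ satisfies Assumption \ref{a1} uniformly in $0\le u\le1$. Let $\partial_{it}$ denote the derivative in its $(i,t)$ entry. Taylor's formula in $Z_{i,t}$ and integration by parts in $Z'_{i,t}$ give
\begin{equation}\label{interp}
\frac d{du}EF(\Z^u)=\frac{u^{1/2}}4\sum_{i,t}EZ_{i,1}^3\,E\partial_{it}^3F+O\Big(\sum_{i,t}E\big[(1+Z_{i,t}^4)\sup|\partial_{it}^4F|\big]\Big).
\end{equation}
The supremum is over replacements of $Z_{i,t}$ by numbers of smaller modulus. All derivatives are bounded by a fixed power of $T$, so events that fail w.o.p.\ may be ignored.

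Let $\bv_i$ be the $i$th column of $\bS^{1/2}$, placed in the first block of ${\mathbb R}^{N+k}$. Let ${\bf u}_t$ be the $t$th unit vector of the second block. For $t\le k$ we have $\partial_{it}\W_k=T^{-1/2}(\bv_i{\bf u}_t^\T+{\bf u}_t\bv_i^\T)$, while $Q_k$ does not depend on entries with $t>k$. Thus $\partial_{it}^jQ_k$ is a constant times the difference of the values of $\Im\,{\rm tr}(\G_k\partial_{it}\W_k)^j$ at the two spectral points. Since $\bPi_k$ is real, Lemma \ref{l-local}(iv) gives
\begin{equation}\label{dQ}
\partial_{it}^jQ_k\prec T^{-j/2}\varpi .
\end{equation}
Changing the $(i,t)$ entry by $O_\prec(1)$ changes the relevant entries of $\G_k$ by $O_\prec(T^{-1/2})$, by the resolvent identity. So \eqref{dQ} also holds under the supremum. By \eqref{l1}, the remainder in \eqref{interp} is $O_\prec(T^\kappa\varpi)$.

The terms of $\partial^3_{it}F$ with at least two factors of the form \eqref{dQ} contribute $O_\prec(T^{1/2+\kappa}\varpi^2)$ in total. The remaining term is $\sum_k(\partial F/\partial Q_k)\partial_{it}^3Q_k$. The off-diagonal blocks of $\bPi_k$ vanish, and so
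$$
{\rm tr}(\G_k\partial_{it}\W_k)^3=6T^{-3/2}(\bv_i^\T\bPi_k\bv_i)({\bf u}_t^\T\bPi_k{\bf u}_t)\,\bv_i^\T\G_k{\bf u}_t+O_\prec(T^{-3/2}\varpi^2).
$$
Multiply the leading term by $EZ_{i,1}^3$ and sum over $i$ and $t\le k$. The result is $T^{-3/2}{\bf a}^\T\G_k{\bf b}$, where ${\bf a}$ and ${\bf b}$ are nonrandom vectors of length $O(T^{1/2})$ in different blocks. By Lemma \ref{l-local}(iv) it is $O_\prec(T^{-1/2}\varpi)$. Hence \eqref{interp} is $O_\prec(T^{1/2+\kappa}\varpi^2)=O_\prec(T^{-1/6+9\kappa})$, which tends to zero.
\end{proof}

It remains to add the factors and the sample mean. We use a counting form of the eigenvalue sticking argument of Knowles and Yin (2013), which is uniform in the loadings. At a fixed $k$, the limits in part (c) below are familiar from spiked models (cf.\ Bai and Yao (2012)).

\begin{lemma}\label{l-count}
Under the conditions of Theorem \ref{main}, with probability tending to one the following hold for all $\epsilon T\le k\le T$.
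\begin{enumerate}
\item[(a)] If $j\ge\#\{i:c_i>(1-\varpi)w_k\}$, then $\hat\lambda_{j+1}(k)\le\nu_1(k)+T^{1/3-\kappa/2}$.
\item[(b)] If $j\le\#\{i:c_i>(1+2\varpi)w_k\}$, then $\hat\lambda_{j+1}(k)\ge\nu_1(k)-T^{1/3-\kappa/4}$.
\item[(c)] $\hat\lambda_i(k)=\psi_k(c_i\vee w_k)(1+O(\varpi))$ for $i\le K$. If $c_i>(1+4\varpi)w_k$, then also $\hat\lambda_i(k)\ge b_k+cT\varpi^2$.
\end{enumerate}
For a single $k$, it suffices that the factors are independent of the errors and that their sample covariance matrix at time $k$ is $\I+O_P(T^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\lambda\ge b_k-T^{1/3+\kappa/2}$ be at distance at least $T^{1/3-\kappa/2}$ from all $\nu_i(k)$, and put $w=w_k(\lambda)$. We claim that, simultaneously for all such $\lambda$ and $k$,
\begin{equation}\label{count}
\#\{c_i>(1+\varpi)w\}\le\#\{\hat\lambda_i(k)>\lambda\}-\#\{\nu_i(k)>\lambda\}\le\#\{c_i>(1-\varpi)w\}.
\end{equation}

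Let ${\bf F}$ be the $r\times k$ matrix of the factors centered at their sample mean, so that ${\bf F}{\bf F}^\T/k=\I+O_P(T^{-1/2})$ uniformly in $k$. Put $\zeta=(\lambda/T)^{1/2}$ and
$$
{\bf B}={\rm diag}\big(T^{-1/2}\bG({\bf F}{\bf F}^\T)^{1/2},\ {\bf F}^\T({\bf F}{\bf F}^\T)^{-1/2}\big),\qquad{\bf J}=\begin{pmatrix}{\bf 0}&\I_r\\ \I_r&{\bf 0}\end{pmatrix}.
$$
Let ${\bf u}$ be the constant unit vector in the second block, and let $\tilde{\bf B}=({\bf B},{\bf u})$ and $\tilde{\bf J}={\rm diag}({\bf J},0)$. Write $n_+$ for the number of positive eigenvalues. Then $\#\{\hat\lambda_i(k)>\lambda\}$ equals $n_+$ of the compression of $\W_k-\zeta+{\bf B}{\bf J}{\bf B}^\T$ to ${\bf u}^\perp$.

We compute the inertia of
$$
\begin{pmatrix}\W_k-\zeta&\tilde{\bf B}\\ \tilde{\bf B}^\T&-\tilde{\bf J}\end{pmatrix}
$$
by Schur complements in two ways, eliminating first $-{\bf J}$ or first $\W_k-\zeta$. This gives
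$$
r+1+\#\{\hat\lambda_i(k)>\lambda\}=\#\{\nu_i(k)>\lambda\}+n_+\big(\tilde{\bf B}^\T\G_k(\zeta)\tilde{\bf B}-\tilde{\bf J}\big).
$$

The column space of $\tilde{\bf B}$ has dimension at most $2r+1$ and is independent of the errors. The eigenvalues of $\bPi_k(\zeta)$ are of order $1/\zeta$. By Lemma \ref{l-local}(iv), $t_-\bPi_k\le\G_k\le t_+\bPi_k$ as forms on that space, with $t_\pm=1+o(\varpi)$. Since ${\bf F}$ annihilates constants, one more Schur complement shows that for $t>0$,
$$
n_+(t\tilde{\bf B}^\T\bPi_k\tilde{\bf B}-\tilde{\bf J})=r+1+n_+\big(t^2\bG({\bf F}{\bf F}^\T/k)\bG^\T-(w-\bS)\big).
$$
For $t=t_\pm$, the last term lies between two numbers of the form $n_+(\bG\bG^\T-t'(w-\bS))$ with $t'=1+o(\varpi)$. As $\|w-\bS\|\le w$, this proves \eqref{count}.

For (a), take $\lambda=\nu_1(k)+T^{1/3-\kappa/2}$ in \eqref{count}. For (b), rigidity shows that only $O_\prec(1)$ noise eigenvalues lie within $T^{1/3}$ of $\nu_1(k)$. So the interval $[\nu_1(k)-T^{1/3-\kappa/4},\nu_1(k))$ contains an admissible $\lambda$. For this $\lambda$ we have $w=w_k(1+o(\varpi))$, and \eqref{count} gives at least $j+1$ eigenvalues above $\lambda$.

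For (c), note that $w\ge(1+\varpi)w_k$ implies $\psi_k(w)\ge b_k+cT\varpi^2$. Such a value of $\psi_k(w)$ is admissible and exceeds $\nu_1(k)$. The upper bound follows from \eqref{count} with $w=(1+2\varpi)(c_i\vee w_k)$. If $c_i>(1+4\varpi)w_k$, both lower bounds follow with $w=c_i/(1+2\varpi)$. Otherwise Weyl's inequality and rigidity give $\hat\lambda_i(k)\ge\nu_{i+r+1}(k)\ge(1-\varpi)b_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We prove the result for any, possibly random, integers $r_k$ such that with probability tending to one
\begin{equation}\label{rk}
\#\{c_i>(1-\varpi)w_k\}\le r_k\le\#\{c_i>(1-C\rho_T)w_k\}\qquad\mbox{for all }k\in{\mathcal I}.
\end{equation}
Let ${\mathcal J}$ be the set of $k\in{\mathcal I}$ for which no $c_i$ lies in $((1-C\rho_T)w_k,(1+2\varpi)w_k]$. Only $i\le r$ can matter, because $c_{r+1}\le\sigma_1\le w_k-\tau$. Since $-\partial_kw_k\asymp1/T$, each such $i$ excludes an interval of length $O(\rho_TT)$. So ${\mathcal J}$ is a union of at most $r+1$ intervals, and $|{\mathcal I}\setminus{\mathcal J}|=o(T)$. By Lemma \ref{l-count}(a) and (b), with probability tending to one,
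$$
\max_{k\in{\mathcal J}}\chi_k-CT^{-\kappa/4}\le M_T\le\max_{k\in{\mathcal I}}\chi_k+CT^{-\kappa/4}.
$$
Lemma \ref{l-univ}, applied to ${\mathcal J}$ and to ${\mathcal I}$, completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{feasible} and \ref{power}}

\begin{proof}[Proof of Theorem \ref{feasible}]
The centered data matrix differs from $\E_T$ by a matrix of bounded rank. Hence $a_{K+1}\le\nu_1(T)$ for large $T$, and the counting functions of $(a_i)_{K<i\le T}$ and $(\nu_i(T))_{i\le T}$ differ by $O(K)$. Put $\hat w(z)=1/H_1(z)$. Lemma \ref{l-local}(iii) gives
\begin{equation}\label{what}
\hat w(z)=w_T(z)(1+O_\prec(1/T)),\qquad\Re z\ge b_T+cT .
\end{equation}
By Cauchy's formula, the $j$th derivatives of $\hat w$ and $w_T(\cdot)$ differ by $O_\prec(T^{-j-1})$ when also $|z|\le CT$.

The equation defining $\hat z_k$ is $(T-k)\hat w'(z)=1$. It has at most one solution, because $\hat w''=2(H_2^2-H_1H_3)/H_1^3<0$. Direct computation gives
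$$
\hat b_k=\hat z_k-(T-k)\hat w(\hat z_k),\qquad\hat n_k=-\frac{\hat w\hat w''}{2(\hat w')^3}(\hat z_k).
$$

Now replace $\hat w$ with $w_T(\cdot)$ in these formulas. Since $\psi_T(w)=\psi_k(w)+(T-k)w$, the equation is solved by $z_k=\psi_T(w_k)$. By \eqref{derivs}, the two formulas then return exactly $b_k$ and $n_k$. For $k\in{\mathcal I}$ we have $w_k\ge w_T+c$, so $z_k\ge b_T+cT$ and $-w_T''(z_k)\asymp T^{-2}$. Thus $\hat z_k$ exists, and uniformly in $k\in{\mathcal I}$,
\begin{equation}\label{est}
|\hat z_k-z_k|+|\hat b_k-b_k|\prec1,\qquad|\hat n_k/n_k-1|+|\hat d_k/d_k-1|\prec1/T .
\end{equation}

By Lemma \ref{l-count}(c),
\begin{equation}\label{ai}
a_i=\psi_T(c_i\vee w_T)(1+O(\varpi)),\qquad i\le K .
\end{equation}
The ratio $w\psi_T'(w)/\psi_T(w)$ lies in $[c,1]$ near $w_k$, and $\varpi=o(\rho_T)$. So $\hat r_k$ satisfies \eqref{rk}. By \eqref{est}, estimating the norming sequences changes the standardized maximum by $O_P(T^{-1/4})$ and $A(L_T)$ by $o_P(1)$. This proves the limit for ${\mathcal G}_T$.

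Finally, let $z=a_i\vee\hat z_k$. By \eqref{est} and \eqref{ai}, $w_T(z)=(c_i\vee w_k)(1+O(\varpi))$. Then \eqref{what} gives
\begin{equation}\label{pred}
\hat\phi_k(a_i\vee\hat z_k)=\psi_k(c_i\vee w_k)(1+O(\varpi)).
\end{equation}
Together with Lemma \ref{l-count}(c), this yields ${\mathcal D}_T=O_P(\varpi)=o_P(\rho_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Take $\kappa<\beta/4$. The full sample follows a model with constant loadings and the $2r+1$ factors
$$
\theta^{-1/2}\boldsymbol\eta_tI\{t<t^*\},\qquad(1-\theta)^{-1/2}\boldsymbol\eta_tI\{t\ge t^*\},\qquad(\theta(1-\theta))^{-1/2}I\{t\ge t^*\}.
$$
Their sample covariance matrix at time $T$ is $\I+O_P(T^{-1/2})$, and the role of $\C$ is played by $\bar\C$. Thus \eqref{est} still holds. Relations \eqref{ai} and \eqref{pred}, and \eqref{rk} for $\hat r_k$, hold with $\bar c_i$ in place of $c_i$. At $k=t^*-1\in{\mathcal I}$ no break has yet occurred, so Lemma \ref{l-count} applies to $\hat\lambda_i(k)$ with the original $c_i$.

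In case (a), it follows that
$$
{\mathcal D}_T\ge|\log\psi_k(c_i\vee w_*)-\log\psi_k(\bar c_i\vee w_*)|-O_P(\varpi).
$$
The first term is bounded away from zero, so $P\{{\mathcal D}_T>\rho_T\}\to1$.

In case (b), \eqref{rk} gives $\hat r_k\le i-1$, and Lemma \ref{l-count}(c) gives $\hat\lambda_i(k)\ge b_k+cT\varpi^2$. With probability tending to one, the maximum in ${\mathcal G}_T$ is therefore at least $cT^{8\kappa}$. Hence ${\mathcal G}_T\to\infty$ in probability.
\end{proof}

\end{document}
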